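# The Euclidean Norm Is the Exception: Complexity of the Radius of Stability under Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest change, in an $l^p$ norm, to the coefficients of a monic polynomial that places a root on the imaginary axis, the unit circle, or the real axis. The change must satisfy given homogeneous linear equations. For a stable polynomial and the first two loci, this is the radius of stability. For $p=2$ it can be computed to $L$ bits in time polynomial in $L$ and the input size. We prove that for every other rational $p\ge1$, and for $p=\infty$, the same task is NP-hard, with real or with complex perturbations. This holds although the problem is convex once a single real parameter, the position of the root, is fixed. The hard instances have many equations and require an exponentially small error. Unless P = NP, both features are necessary: we give a polynomial-time algorithm for a fixed number of equations, and a fully polynomial approximation scheme for any number.

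## 1 Introduction

Problems in robust stability are usually sorted by the way the uncertainty enters. If it enters a matrix with high rank, they are NP-hard [4, 18]. If it enters the coefficients of one polynomial affinely, the perturbation has rank one [5], and the problem is regarded as tractable. Here one has Kharitonov's theorem [12], the edge theorem [1], and formulas that express the radius of stability as a minimum over one frequency variable [9, 19, 22].

Such a formula still leaves a continuum to be searched. Hitz and Kaltofen [10] carried out this *parametric minimization* in polynomial time for the $l^2$ norm. They noted that their method extends to linear equality constraints on the coefficients, and they left parametric minimization in other norms open. Later work gave a dual norm formula for one prescribed root [21]. It also gave $l^\infty$ algorithms for a real root [11] and for a root in a given domain [20]. These algorithms rely on explicit descriptions of the minimum at a fixed root, which are lost when the coefficients are tied together by arbitrary equations.

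In this paper we settle the question in the presence of such equations. Unless P = NP, the $l^2$ norm is the only $l^p$ norm ($p$ rational or infinite) in which the radius can be computed in time polynomial in the input size and the number of digits.

The closest earlier results are those of Pardalos and Vavasis [16] and Matsui [15], who showed that one nonconvex direction makes optimization over a polytope NP-hard. Our cases $p=1$ and $p=\infty$ are in that spirit. The main difficulty lies in $1<p<\infty$. There the feasible set is a linear section of a smooth, strictly convex ball, so it has no vertices that could represent truth assignments. The recent reductions for output feedback [13, 14] address a different question, namely whether *some* member of an affine family is stable.

Our method starts from the fact that the third derivative of $|1+t|^p$ at $0$ is nonzero for $1<p<\infty$, $p\ne2$. From this we build $l^p$ minimization problems whose values agree with polynomials of bounded degree to very high order. A chain of these forces the minimizer to follow a curve that passes near every vertex of a cube.

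After stating the results, we construct this chain. We then derive hardness for complex and for real coefficients, and finally give the algorithms. Three technical proofs are in the appendix.

## 2 Preliminaries

We fix a field $\mathbb K\in\{\mathbb R,\mathbb C\}$ and an exponent $p\in[1,\infty]$ that is rational or infinite. The conjugate exponent is $q$. The locus $\Gamma$ is the imaginary axis, the unit circle, or the real axis. Polynomials are identified with their coefficient vectors, and numbers are written in binary.

**Problem 1** *Given a monic $f\in\mathbb Q[z]$ of degree $n$ with no root on $\Gamma$, a rational matrix $\mathbf A$, and an integer $L$ in unary, compute*
$$\rho_p=\min\{\|\delta\|_p:\ \delta\in\mathbb K[z],\ \deg\delta<n,\ \mathbf A\delta=0,\ f+\delta\text{ has a root on }\Gamma\}$$
*with relative error at most $2^{-L}$, or report that no such $\delta$ exists.*

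For the first two loci, *stable* means Hurwitz stable and Schur stable, respectively. If $f$ is stable and $f+\delta$ is not, then $f+t\delta$ has a root on $\Gamma$ for some $t\in(0,1]$ ([10], Theorem 1 and its proof). Hence, for stable $f$, the number $\rho_p$ is the radius of stability under the constraints.

**Theorem 1** *For $p\ne2$, Problem 1 is NP-hard for both fields and all three loci. For the imaginary axis and the unit circle, this holds even when $f$ is stable.*

**Theorem 2** *For both fields and all three loci:*

a) *If $p=2$, Problem 1 can be solved in polynomial time.*

b) *For every $p$, the number $\rho_p$ can be computed with relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

c) *For every $p$, Problem 1 can be solved in polynomial time if the number of rows of $\mathbf A$ is fixed.*

Part a) is essentially due to [10].

Our reductions choose a bounded number of small parameters in succession. We call a quantity *moderate* if it is bounded by $2^{\mathrm{poly}}$, where the polynomial is evaluated at the length of the data fixed so far. Degrees and expansion orders count in unary. Constants in $O(\cdot)$ are moderate and do not depend on the parameter being chosen. *Sufficiently small* means smaller than the reciprocal of a suitable moderate number. Thus every parameter can be taken rational and of polynomial length.

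## 3 A Parametric Minimum that Encodes a Graph

We reduce from the following NP-complete problem [7]. Given a graph with vertices $1,\dots,\nu$ and edge set $E\neq\emptyset$, is there a cut with at least $c^*$ edges?

Choose $M=2^l$ with $64|E|\le M<128|E|$. Let $T_j$ be the Chebyshev polynomials, and put
$$H(x)=\sum_{ij\in E}T_{M^i}(x)\,T_{M^j}(x)-|E|+2c^*-1 .$$
Chebyshev polynomials of exponential degree have been used in hardness proofs before; see [17].

**Lemma 1** *In a no-instance, $H\ge1$ on $[-1,1]$. In a yes-instance, $H(x)\le-0.99$ for some $x\in[-\frac12,\frac12]$.*

PROOF: The multilinear form $\sum_{ij\in E}\xi_i\xi_j$ attains its minimum over $[-1,1]^\nu$ at a vertex. This minimum is $|E|$ minus twice the largest cut, which gives the first claim.

Given a cut $b\in\{0,1\}^\nu$, take $x=\cos(\pi/2+\pi\sum_i b_iM^{-i})$. Then $|x|\le\frac12$, and $T_{M^i}(x)$ is within $2\pi^2/M^2$ of $(-1)^{b_i}$. The error in the sum is at most $4\pi^2|E|/M^2<0.01$. □

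Now let $1<p<\infty$ and $p\ne2$. Put
$$\varphi(t)=\frac{|1+t|^p-1-pt}{p(p-1)/2}=t^2+at^3+\cdots,\qquad a=\frac{p-2}{3}\ne0 .$$
Let $\varphi_\lambda(t)=\varphi(\lambda t)/\lambda^2$ for $\lambda\neq0$, and $\varphi_0(t)=t^2$. All these functions are convex. A *network* is a function
$$\Phi(x,\mathbf y)=\sum_i w_i\,\varphi_{\lambda_i}(\ell_i(x,\mathbf y))$$
with rational $w_i>0$, rational $\lambda_i$, and rational linear forms $\ell_i$, such that $\sum_i w_i\ell_i(0,\mathbf y)^2$ is positive definite. Its *value* is $V(x)=\min_{\mathbf y}\Phi(x,\mathbf y)$. Values can be added by using disjoint sets of inner variables $\mathbf y$.

**Theorem 3** *Let $1<p<\infty$, $p\ne2$. Given $k\ge10$ and a sufficiently small rational $\eta>0$, one can compute a polynomial $B_0$ with terms of degrees $2,\dots,8$ and $\|B_0-t^2\|_1\le\sqrt\eta$ that has the following property. For every rational polynomial $P$ with terms of degrees $2,\dots,10$ and $\|P\|_1\le\eta^9$, one can compute a network whose value satisfies $V''(0)>0$ and*
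$$|V(t)-B_0(t)-P(t)|\le\eta^{k-2}\qquad(|t|\le4).$$
*The time is polynomial in $k$ and the lengths of $\eta$ and $P$.*

PROOF: See appendix 8.1. □

The exponent $9$ does not depend on $k$. We can therefore lose a fixed power of $\eta$ at each link of a long chain and still stay above the error.

**Lemma 2** *Let $1<p<\infty$, $p\ne2$, and $\sigma=\pm1$. From the graph one can compute in polynomial time a polynomial $B$ of degree at most $8$, a number $\mu\in(0,1)$, and a function $\Phi$ that is a network plus an affine form, such that*
$$\Big|\min_{\mathbf y}\Phi(x,\mathbf y)-B(x)-\sigma\mu H(x)\Big|\le\mu/100\qquad(|x|\le1).$$

PROOF: Put $d=l\nu$ and $k=99d+24$. Apply Theorem 3 with $\eta$ sufficiently small, and set $\kappa=\eta^{11}$ and $\mu=\kappa^{9d+1}$. Then $\eta^{k-2}=\kappa\mu$.

The polynomial $U(x,y)=\sum_{r=-5}^{5}B_0(x+ry/5)$ is even in $y$, so
$$U(x,y)=11B_0(x)+y^2S(x,y).$$
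Here $\deg S\le6$, and $S\ge4$ on $[-2,2]^2$ because $S$ is close to the constant $4.4$.

For each $j\le10$, the $j$-th powers of the eleven forms $x+ry/5$ span all binary forms of degree $j$. Let $\tilde P(x,y)$ have degree at most $10$ and $\|\tilde P\|_1\le\eta^{10}$. Then $\tilde P$ is an affine form plus $\sum_rP_r(x+ry/5)$, with each $P_r$ as in Theorem 3. So on $[-2,2]^2$, the polynomial $U+\tilde P$ is within $11\kappa\mu$ of an affine form plus a sum of values.

Consider
$$\Psi=11B_0(x_0)+\sum_{j=0}^{d-1}\kappa^{9j+2}\big(x_{j+1}-T_2(x_j)\big)^2S(x_j,\kappa x_{j+1})+\sigma\mu\sum_{ij\in E}x_{li}\,x_{lj}.$$
Using $2\sigma\xi\xi'=(\xi+\sigma\xi')^2-\xi^2-\xi'^2$, write the last term as a positive combination of squares minus $\mu\sum_{j=1}^d c_jx_j^2$, where $0\le c_j\le\nu$. The squares are network terms. What remains of $\Psi$ equals the telescoping sum
$$\sum_{j=0}^{d-1}\kappa^{9j}\,(U+\tilde P_j)(x_j,\kappa x_{j+1}),$$
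where
$$\tilde P_j(x,y)=\big(\kappa^2T_2(x)^2-2\kappa yT_2(x)\big)S(x,y)-11\kappa^9B_0(y/\kappa)-c_{j+1}\mu\kappa^{-9j-2}y^2 .$$
The term with $B_0$ is omitted for $j=d-1$. Each $\tilde P_j$ has degree at most $10$ and norm $O(\kappa)\le\eta^{10}$.

Replacing every $U+\tilde P_j$ by its approximation gives $\Phi$. Its input is $x_0$, and $x_1,\dots,x_d$ are among its inner variables. Definiteness follows from the conditions $V''(0)>0$. Minimizing over the other inner variables leaves a convex function $\tilde\Psi$ with
$$|\tilde\Psi-\Psi|\le12\kappa\mu\qquad\text{on }[-2,2]^{d+1}.$$

Fix $x_0\in[-1,1]$. Let $\bar x_j=T_{2^j}(x_0)$, and suppose that $\Delta=\max_j|x_j-\bar x_j|\le1$. Since $|T_2(x_j)-T_2(\bar x_j)|\le6|x_j-\bar x_j|$, some residual $|x_{j+1}-T_2(x_j)|$ is at least $6^{-d}\Delta$. With $\kappa\le36^{-d}$ we obtain
$$\Psi(\mathbf x)-\Psi(\bar{\mathbf x})\ \ge\ \kappa^{9d}\big(\Delta^2-3\kappa|E|\Delta\big)\ \ge\ -\tfrac94\kappa|E|^2\mu .$$
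At $\Delta=1$ the middle expression exceeds $\mu$. By convexity, $\tilde\Psi(x_0,\cdot)$ attains its global minimum where $\Delta\le1$, and that minimum is within $\mu/100$ of $\Psi(\bar{\mathbf x})$. Finally, $\Psi(\bar{\mathbf x})=B(x_0)+\sigma\mu H(x_0)$, where $B$ is $11B_0$ plus a constant. □

The result can be expressed in terms of a norm on the plane. In this form it also holds for $p=1$ and $p=\infty$.

**Theorem 4** *Let $p\ne2$ and $\sigma=\pm1$. From the graph one can compute in polynomial time a polynomial $B$ of degree at most $8$ and a number $\mu\in(0,1)$ with the following property. For every sufficiently small rational $\gamma>0$, one can compute in polynomial time rational matrices $\mathbf M_1,\mathbf M_2$ such that*
$$\mathcal N(s,t)=\min_{\mathbf y}\|\mathbf M_1(s,t)^{tr}+\mathbf M_2\mathbf y\|_p$$
*satisfies, with $\beta=\gamma\mu/10$,*
$$|\mathcal N(1,x)-1-\gamma B(x)-10\sigma\beta H(x)|\le\beta\qquad(|x|\le1).\tag{1}$$
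*Two entries of $\mathbf M_1(s,t)^{tr}+\mathbf M_2\mathbf y$ are fixed nonzero multiples of $s$ and of $t$.*

PROOF: See appendix 8.2. □

Below, $\gamma$ is always so small that terms $O(\gamma^2)$ are less than $\beta$.

## 4 Hardness of the Radius – Complex Coefficients

A *test family* for the graph consists of a rationally defined subspace $X\subset\mathbb K^r$, a rational $\beta'\in(0,1)$, and polynomials $F_{\mathbf v}=F+G_{\mathbf v}$ for $\mathbf v\in X$. Here $F\in\mathbb Q[w]$ is monic, the map $\mathbf v\mapsto G_{\mathbf v}$ is linear with rational matrix, and $\deg G_{\mathbf v}<\deg F$. We require:

- All roots of $F$ have real part at most $-\beta'$.
- In a no-instance, the same holds for $F_{\mathbf v}$ whenever $\|\mathbf v\|_p\le1+\beta'$.
- In a yes-instance, some $F_{\mathbf v}$ with $\|\mathbf v\|_p\le1-\beta'$ has a root with real part at least $\beta'$.

**Lemma 3** *Let $\Gamma$ be the imaginary axis or the unit circle. From a test family one can compute in polynomial time a stable $f$ and a matrix $\mathbf A$ such that $\rho_p\le(1-\beta'/2)\rho^*$ in a yes-instance and $\rho_p\ge(1+\beta'/2)\rho^*$ in a no-instance. The number $\rho^*>0$ can be computed to $L$ bits in polynomial time.*

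PROOF: See appendix 8.3. □

It therefore suffices to construct test families. We use the following consequence of the mean value inequality. Suppose a monic polynomial has moderate coefficients and its reciprocal is moderate on the imaginary axis. Then the distance of its roots from that axis has a moderate reciprocal.

Let $\mathbb K=\mathbb C$. Apply Theorem 4 with the *conjugate* exponent $q$ and with $\sigma=-1$. Put
$$X=\ker\mathbf M_2^{tr},\qquad g_{\mathbf v}(x)=(1-\gamma B(x))\,\mathbf v^{tr}\mathbf M_1(1,x)^{tr}.$$
Then $\deg g_{\mathbf v}\le9$. For real $x\in[-1,1]$, duality gives
$$\max\{|g_{\mathbf v}(x)|:\ \mathbf v\in X,\ \|\mathbf v\|_p\le1\}=(1-\gamma B(x))\,\mathcal N(1,x).\tag{2}$$
The maximum is attained at a real $\mathbf v$, because one may multiply $\mathbf v$ by a unit scalar and take its real part.

By (1), the right side of (2) is within $2\beta$ of $1-10\beta H(x)$. In a no-instance it is at most $1-8\beta$ throughout. In a yes-instance it is at least $1+7\beta$ at some $|x|\le\frac12$.

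Define
$$F(w)=(w+1)^{18}(w+1/\beta),\qquad G_{\mathbf v}(w)=\beta^{-1}(1-w^2)^9\,g_{\mathbf v}\!\left(\frac{1+w^2}{1-w^2}\right).$$
On the imaginary axis,
$$\left|\frac{G_{\mathbf v}(\mathbf i\omega)}{F(\mathbf i\omega)}\right|=\frac{|g_{\mathbf v}(x)|}{|1+\mathbf i\beta\omega|},\qquad x=\frac{1-\omega^2}{1+\omega^2}.$$

In a no-instance with $\|\mathbf v\|_p\le1+\beta$, this ratio is at most $1-7\beta$. By Rouché's theorem $F_{\mathbf v}$ is Hurwitz, and $|F_{\mathbf v}|\ge7\beta$ on the axis.

In a yes-instance, the ratio is at least $1+5\beta$ for some $\|\mathbf v\|_p\le1$ and some $\omega^2\le3$. Hence $|G_{\mathbf v}/F|\ge1+2\beta$ at $w_0=\beta'+\mathbf i\omega$, for $\beta'$ sufficiently small. Multiplying $\mathbf v$ by a suitable complex number of modulus at most $1-\beta$ makes $w_0$ a root of $F_{\mathbf v}$.

We thus have a test family for sufficiently small $\beta'$. This proves Theorem 1 for $\mathbb K=\mathbb C$ and the first two loci.

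## 5 Hardness of the Radius – Real Coefficients

For $\mathbb K=\mathbb R$ the phase of $\mathbf v$ cannot be adjusted. Instead we make the stability boundary follow the unit sphere of $\mathcal N$.

Apply Theorem 4 with exponent $p$ and $\sigma=1$. Let $X$ be the column space of $[\mathbf M_1\,|\,\mathbf M_2]$. Then $s$ and $t$ are linear functions of $\mathbf v\in X$, and $\mathcal N(s,t)$ is the least norm of a vector with these values. Choose a moderate $R\ge2$ such that $\|\mathbf v\|_p\le2$ implies $|s|,|t|\le R$. Let $m\ge4$ be the least integer with $2R(4/5)^{2m}\le\beta$, and put
$$b(t)=1-\gamma B(t)+2R\,(4t/3)^{2m}.$$

**Lemma 4** *In a yes-instance, some $(s,t)$ has $\mathcal N(s,t)\le1-\beta$ and $s\ge b(t)+\beta$. In a no-instance, $\mathcal N(s,t)\le1+\beta$ implies $s\le b(t)-\beta$.*

PROOF: In a yes-instance, take $x$ from Lemma 1, and let $s=1-\gamma B(x)+5\beta$ and $t=sx$. By (1),
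$$\mathcal N(s,t)\le s\,(1+\gamma B(x)-8\beta)\le1-3\beta+O(\gamma^2).$$
Also $|t|\le3/5$, so $b(t)\le1-\gamma B(x)+\beta+O(\gamma^2)\le s-\beta$.

In a no-instance, suppose that $\mathcal N(s,t)\le1+\beta$ and $s>b(t)-\beta$. Since $b(t)\ge2R$ for $|t|\ge3/4$, we have $|t|<3/4$. Moreover $s>1-\gamma B(t)-\beta$, so $x=t/s$ lies in $[-1,1]$. By (1), $\mathcal N(1,x)\ge1+\gamma B(x)+9\beta$. It follows that $s=1+O(\gamma)$ and $B(t)=B(x)+O(\gamma)$. Then
$$\mathcal N(s,t)=s\,\mathcal N(1,x)\ge1+8\beta-O(\gamma^2),$$
a contradiction. □

It remains to realize the inequality $s<b(t)$ as Hurwitz stability. Choose first $1/\Lambda$ and then $\eta$ sufficiently small. With $\Pi(u)=\prod_{i=1}^{2m}(u-2i\Lambda)$, define
$$\begin{aligned}
h(u)&=(u-2R-t-\eta s)\,\Pi(u)+\eta\,\Pi(0)\,b(u-2R),\\
g(u)&=(u-2R-t)\prod_{i=1}^{2m}\big(u-(2i+1)\Lambda\big),\\
F_{\mathbf v}(w)&=-h(-w^2)-w\,g(-w^2).
\end{aligned}$$
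Both $h$ and $g$ are monic of degree $2m+1$. So $F_{\mathbf v}$ is monic, and it is affine in $(s,t)$. By the Hermite–Biehler theorem [6], it is Hurwitz if and only if the roots $h_i$ of $h$ and $g_i$ of $g$ are real and satisfy
$$0<h_1<g_1<h_2<g_2<\cdots .$$

For $|s|,|t|\le R$, the roots of $h$ are simple at $\eta=0$. Hence they remain real, with $h_{i+1}=2i\Lambda+O(\eta)$ for $i\ge1$, and
$$h_1-g_1=\eta\left(s-\frac{\Pi(0)}{\Pi(2R+t)}\,b(t)\right)+O(\eta^2).$$
By the choice of $\Lambda$ and $\eta$, this is within $\eta\beta/2$ of $\eta(s-b(t))$. Therefore $F_{\mathbf v}$ is Hurwitz if $s\le b(t)-\beta$, and in particular for $\mathbf v=0$. It is not Hurwitz if $s\ge b(t)+\beta$.

In both cases the roots of $h(u)$ are at distance at least $\eta\beta/2$ from those of $ug(u)$. Since
$$|F_{\mathbf v}(\mathbf i\omega)|^2=h(\omega^2)^2+\omega^2g(\omega^2)^2,$$
we get $|F_{\mathbf v}(\mathbf i\omega)|\ge(\eta\beta/4)^{2m+2}$. So the roots of $F_{\mathbf v}$ keep the required distance from the axis. By Lemma 4 we have a test family, and Theorem 1 follows for $\mathbb K=\mathbb R$ and the first two loci.

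**Remark:** For $p=\infty$ and the imaginary axis, the threshold $\rho^*$ of appendix 8.3 is rational. Hence it is coNP-hard to decide whether all members of an interval polynomial that satisfy given linear equations are Hurwitz. Without the equations, four polynomials decide the question [12].

## 6 Extensions and Algorithms

### 6.1 A Real Root

Let $\Gamma$ be the real axis and $\mathbb K$ either field. Take $X\subset\mathbb K^r$ and $g_{\mathbf v}$ from section 4. Put $\theta=\beta/(2r)$ and
$$\begin{aligned}
f(z)&=(z^2+1)^r(z^2+\kappa^2)^9(z^2+\kappa^2/\beta^2),\\
\delta_{\mathbf v}(z)&=\frac{f(z)}{1+\beta^2z^2/\kappa^2}\;g_{\mathbf v}\!\left(\frac{\kappa^2-z^2}{\kappa^2+z^2}\right)+\theta z^{20}\sum_{i=0}^{r-1}v_iz^i .
\end{aligned}$$
The $\delta_{\mathbf v}$ form a rationally defined space of polynomials of degree less than $\deg f$, which we write as $\ker\mathbf A$. The first summand has norm $O(\kappa)\|\mathbf v\|_p$. So for $\kappa$ sufficiently small, $\|\delta_{\mathbf v}\|_p$ is within a factor $1\pm\beta/4$ of $\theta\|\mathbf v\|_p$.

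For real $z$ and $\|\mathbf v\|_p\le2$, the second summand has modulus at most $\beta f(z)$. In a no-instance, (2) gives $|\delta_{\mathbf v}|<f$ on $\mathbb R$ whenever $\|\mathbf v\|_p\le1+\beta$.

In a yes-instance, there are a real $\mathbf v$ with $\|\mathbf v\|_p\le1-\beta$ and a real $z$ with $z^2\le3\kappa^2$ at which the first summand is at most $-(1+3\beta)f(z)$. The monic real polynomial $f+\delta_{\mathbf v}$ is negative there, so it has a real root. This completes the proof of Theorem 1.

### 6.2 The Euclidean Norm and an Approximation Scheme

Parametrize $\Gamma$ rationally by $\alpha(\omega)$, $\omega\in\mathbb R$. Regard $X=\ker\mathbf A$ as a real space in at most $2n$ coordinates. The condition $(f+\delta)(\alpha(\omega))=0$ is a pair of real equations $\mathbf C(\omega)\delta=\mathbf c(\omega)$. We replace the rows of $\mathbf C$ by their orthogonal projections onto $X$. Let $\mathcal L(\omega)\subset X$ be the solution set.

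Call $\omega$ *exceptional* if it is a zero of a minor of $[\mathbf C\,|\,\mathbf c]$ that does not vanish identically. A point of $\Gamma$ missed by the parametrization also counts as exceptional.

Away from these points, either $\mathcal L(\omega)$ is always empty, or the orthogonal projection of $X$ onto it is
$$\xi\mapsto\mathbf x(\omega)+\mathbf P(\omega)\xi ,$$
with entries that are rational functions of degree $O(n)$. They come from normal equations of size at most two. At exceptional points the same data are computed with algebraic numbers. Minimizing $\|\mathbf x(\omega)\|_2^2$ as in [10] proves Theorem 2a.

For general $p$, assume $\rho_2<\infty$ and $0<\varepsilon<1$.

**Algorithm A:**

**A1:** Compute a rational $\tau$ with $\rho_2\le\tau\le2\rho_2$. Put $h=\varepsilon/(24n^3)$.

**A2:** Cut the $\omega$-axis at the exceptional points. Cut it also wherever a nonconstant entry of $\mathbf x/\tau$ or $\mathbf P$ equals a multiple of $h$ in $[-n-1,n+1]$. Take as samples the exceptional points, the other cut points, and one point in each remaining interval.

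**A3:** For each sample with $\mathcal L(\omega)\neq\emptyset$, minimize $\|\mathbf x(\omega)+\mathbf P(\omega)\xi\|_p$ over $\xi\in X$ with $\|\xi\|_2\le n\tau$, to absolute error $\varepsilon\tau/(8n)$. Return the least value.

There are $\mathrm{poly}(n)/\varepsilon$ samples. Each problem in A3 is convex and can be solved in polynomial time by the ellipsoid method [8]. Its exact minimum is at least $\rho_p$.

Let $\delta^*\in\mathcal L(\omega^*)$ be optimal. Comparison of norms gives $\|\delta^*\|_2\le\sqrt n\,\tau$ and $\rho_p\ge\tau/(2n)$. Thus the entries of $\mathbf x(\omega^*)/\tau$ and $\mathbf P(\omega^*)$ lie in $[-n,n]$, and some sample $\omega$ reproduces all of them within $h$. At this sample,
$$\|\mathbf x(\omega)+\mathbf P(\omega)\delta^*-\delta^*\|_p\le6n^2h\tau\le\varepsilon\rho_p/2 .$$
The error in A3 adds at most $\varepsilon\rho_p/4$. This proves Theorem 2b.

**Remarks:**

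- Gridding the few nonconvex directions of a problem is a known device [23]. Here the grid is taken from the Euclidean solution, so its size does not depend on the conditioning of $f$.
- A grid that is uniform in $\omega$ would not suffice, since the optimum may occur only at an exceptional point.

### 6.3 A Fixed Number of Equations

By duality,
$$\rho_p=\inf_{\alpha\in\Gamma}\ \sup\{-\Re(\lambda_0f(\alpha)):\ \|\mathbf u\|_q\le1\},\qquad u_j=\lambda_0\alpha^j+(\mathbf A^{tr}\boldsymbol\lambda)_j .$$
The supremum runs over $\lambda_0\in\mathbb C$ and vectors $\boldsymbol\lambda$ over $\mathbb K$. For $\mathbb K=\mathbb R$, each $u_j$ is replaced by its real part. If $\mathbf A$ has a fixed number of rows, each $|u_j|^2$ is a polynomial in a fixed number of real variables.

For $q=\infty$ the constraint is already polynomial. For $q<\infty$, put $\vartheta=2^{-L-3}$ and approximate $t^{q/2}$ on $[0,1]$ within $\vartheta/n$ by a piecewise polynomial $\psi$. Take $0$ near the origin and rounded Taylor polynomials on $O(L+\log n)$ dyadic intervals. Their degrees are also $O(L+\log n)$.

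The set defined by $|u_j|\le1$ and $\sum_j\psi(|u_j|^2)\le1$ lies between the $l^q$ balls of radii $1-\vartheta$ and $1+\vartheta$. By homogeneity, using this set changes the result by a factor between $1-\vartheta$ and $1+\vartheta$.

In a fixed number of variables, realizable sign conditions can be listed, and quantifiers can be eliminated, in polynomial time [2]. Listing sign conditions gives the combinations of pieces of $\psi$ that occur. Quantifier elimination then evaluates the modified formula. This proves Theorem 2c.

## 7 Conclusions and Open Problems

Under linear constraints, reducing a stability radius to a one-dimensional search over convex problems does not make it computable to high precision in polynomial time, unless P = NP. Among the $l^p$ norms considered here, only the Euclidean norm escapes this obstruction.

Two questions remain. We do not know the best power of $1/\varepsilon$ in Theorem 2b. We also do not know whether the exponent of the running time in Theorem 2c must grow with the number of equations.

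## 8 Appendix

### 8.1 Proof of Theorem 3

Weights in a network are positive, so unwanted Taylor coefficients cannot simply be subtracted. We construct, for each order from $9$ to $k$, a parameter that adjusts that coefficient in either direction and leaves the lower ones unchanged.

**Step 1: Taylor expansions.** For any network, inverting the linear part turns $\nabla_{\mathbf y}\Phi=0$ into
$$\mathbf y=x\mathbf b+\mathbf R(x,\mathbf y).$$
The map $\mathbf R$ vanishes to second order. It is analytic and moderate on a complex polydisc whose radius has a moderate reciprocal. On a smaller such polydisc the right side is a contraction in $\mathbf y$. This gives an analytic solution $\mathbf y(x)$, which for real $x$ is the minimizer, by convexity.

By Cauchy's estimates there is a moderate $N$ such that $V$ differs from its Taylor polynomial of order $k$ by at most $N|x|^{k+1}$ for $|x|\le1/N$.

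The coefficients of $\mathbf y(x)$ are found recursively by univariate power series arithmetic. Let $D$ be a common denominator of $\mathbf b$ and of the coefficients of $\mathbf R$ up to order $k$. By induction, the $i$-th coefficient of $\mathbf y(x)$ has a denominator dividing $D^{2i-1}$. So $\mathbf y(x)$ and $V(x)$ can be expanded exactly to order $k$ in polynomial time.

**Step 2: A network with no vanishing coefficients.** Consider $(x-y)^2+w\varphi(y)$, with value $V_*$ and minimizer $y_*(x)$. Put $\vartheta=w/(1+w)$. The minimizer satisfies
$$y=\frac{x}{1+w}-\vartheta\left(\tfrac32ay^2+\cdots\right).$$
The coefficient of $(x/(1+w))^i$ in $y_*$ is a polynomial in $\vartheta$ of degree exactly $i-1$. Indeed, its leading coefficient is a Catalan number times $(-3a/2)^{i-1}$.

Hence some $w\in\{1,\dots,k^2\}$ makes all coefficients of orders $1,\dots,k$ in $x-y_*(x)=V_*'(x)/2$ nonzero. Fix such a $w$. By Vandermonde's determinant, the following hold modulo $x^{k+1}$, with $s=1,\dots,k$:

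- the functions $sx-y_*(sx)$ span $x,\dots,x^k$;
- the functions $V_*(sx)$ span $x^2,\dots,x^k$.

**Step 3: Adjusting one coefficient.** Let $9\le j\le k$ and $m=\lfloor j/3\rfloor$. Write $j=j_1+j_2+j_3$ with all $j_i\ge m$. Put $e_s=sx-y_s$ and
$$\Phi_0=\sum_{s=1}^k\big(e_s^2+w\varphi(y_s)\big),$$
with minimizer $\mathbf y^0(x)$. By step 2 there are linear forms $u_1,u_2,u_3$ in the $e_s$ with $u_i\equiv x^{j_i}\pmod{x^{k+1}}$ along $\mathbf y^0(x)$.

Let $v$ range over the four forms $\pm u_1\pm u_2\pm u_3$ with an even number of minus signs. Then $\sum_vv^3=24u_1u_2u_3$. Choose a rational $c>0$ such that $\sum_se_s^2-c\sum_vv^2$ is positive semidefinite, and so a positive rational combination of squares. Then
$$\Phi_\lambda=\Phi_0+c\sum_v\big(\varphi_{\lambda/(24ac)}(v)-v^2\big)$$
is a network for every rational $\lambda$. We claim that its value satisfies
$$W_j(x;\lambda)\equiv W_j(x;0)+\lambda x^j+\sum_{n\ge2}\lambda^nx^{(n+2)m}g_{jn}(x)\pmod{x^{k+1}}\tag{3}$$
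with power series $g_{jn}$ that do not depend on $\lambda$.

To see this, substitute $\mathbf y=\mathbf y^0(x)+x^m\mathbf z$ and $\zeta=\lambda x^m$. Each $v$ becomes $x^m\tilde v(x,\mathbf z)$ with $\tilde v$ analytic, and
$$\Phi_\lambda=W_j(x;0)+x^{2m}\Big[Q(x,\mathbf z)+c\sum_v\big(\varphi_{\zeta/(24ac)}(\tilde v)-\tilde v^2\big)\Big].$$
Here $Q$ is analytic and vanishes to second order in $\mathbf z$, and $Q(0,\mathbf z)$ is a positive definite quadratic form.

The bracket is analytic in $(x,\mathbf z,\zeta)$. At $\zeta=0$ it has the nondegenerate critical point $\mathbf z=0$. Its critical value is therefore analytic in $(x,\zeta)$ and equals
$$\frac{\zeta}{24}\sum_v\tilde v(x,0)^3+O(\zeta^2).$$
Substituting $\zeta=\lambda x^m$ proves (3). The coefficients in (3) are polynomials in $\lambda$ of degree at most $k$, so they can be computed by step 1 and interpolation.

**Step 4: Removing the orders $9,\dots,k$.** Consider the value
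$$W(x)=\sum_{s=1}^kV_*(sx)+\sum_{j=9}^kW_j(x;\lambda_j).$$
By (3), its coefficient of $x^i$, for $9\le i\le k$, vanishes exactly when
$$\lambda_i=c_i+\sum_{j,n}c_{ijn}\lambda_j^n .\tag{4}$$
The $c_i$ and $c_{ijn}$ are known rationals of polynomial length. The sum runs over $j\ge9$ and $n\ge2$ with $(n+2)\lfloor j/3\rfloor\le i$.

For $j\ge9$ we have $\lfloor j/3\rfloor\ge3j/11$. Hence $j\le11i/(3n+6)<i$, and (4) can be solved successively. Moreover,
$$n\,j^{16}\le n\Big(\frac{11}{3n+6}\Big)^{16}i^{16}\le\frac{i^{16}}2\qquad(n\ge2).$$
Let $D\ge2$ be a common denominator of all $c_i$ and $c_{ijn}$ that also exceeds the sum of their absolute values. Induction in (4) gives
$$D^{i^{16}}\lambda_i\in\mathbb Z,\qquad|\lambda_i|\le D^{i^{16}}.$$
So the solution has polynomial length. With it, $W=\hat B+O(x^{k+1})$, where $\hat B$ has terms of degrees $2,\dots,8$. Its quadratic coefficient is positive, because all summands are convex and $V_*''(0)>0$. We scale all weights so that this coefficient is $1$.

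**Step 5: Perturbing and rescaling.** Multiply the summands $V_*(sx)$ by factors in $[\frac12,\frac32]$. By step 2, this can add to the expansion of $W$, modulo $x^{k+1}$, any polynomial $\hat P$ with terms of degrees $2,\dots,10$ and $\|\hat P\|_1\le1/N$, for a moderate $N$.

The resulting value $\hat V$ has $\hat V''(0)>0$ and depends affinely on the factors. After enlarging $N$, step 1 gives, uniformly in $\hat P$,
$$|\hat V(x)-\hat B(x)-\hat P(x)|\le N|x|^{k+1}\qquad(|x|\le1/N).$$
Now put
$$B_0(t)=\eta^{-2}\hat B(\eta t),\qquad \hat P(x)=\eta^2P(x/\eta),\qquad V(t)=\eta^{-2}\hat V(\eta t).$$
Then $\|\hat P\|_1\le\eta$ and $\|B_0-t^2\|_1\le\eta\|\hat B\|_1$. The error on $[-4,4]$ is at most $4^{k+1}N\eta^{k-1}$. All assertions follow for $\eta$ sufficiently small. □

### 8.2 Proof of Theorem 4

First let $1<p<\infty$, and take $\Phi$, $B$, $\mu$ from Lemma 2. Each $\varphi_\lambda(t)$ grows at least like $|t|^{\min(p,2)}$. So there is a moderate $Y$ with $\Phi(x,\mathbf y)\ge\Phi(x,0)+1$ whenever $|x|\le1$ and $\|\mathbf y\|_\infty=Y$. Consequently, if a convex function of $\mathbf y$ is within $\mu/20$ of $\Phi(x,\cdot)$ on the box $\|\mathbf y\|_\infty\le Y$, then its global minimum is within $\mu/20$ of that of $\Phi(x,\cdot)$.

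Replace every parameter $\lambda_i=0$ by a sufficiently small nonzero number. This changes $\Phi$ by at most $\mu/100$ on the box. The new function has the form
$$\Phi'=\ell_0+\sum_iw_i'\,|1+\lambda_i\ell_i|^p,$$
with $\ell_0$ affine and $w'_i>0$. On the box, the vector with entries
$$1+\gamma\ell_0,\qquad(p\gamma w_i')^{1/p}(1+\lambda_i\ell_i)$$
has $l^p$ norm $1+\gamma\Phi'+O(\gamma^2)$.

Round the factors $(p\gamma w_i')^{1/p}$ to sufficiently close rationals. Append entries $\theta$ and $\theta x$, with $\theta>0$ sufficiently small. Call the resulting vector $\mathbf u$. The function $(\|\mathbf u\|_p-1)/\gamma$ is convex in $\mathbf y$ and within $\mu/20$ of $\Phi$ on the box. Replacing $1$ by $s$ and $x$ by $t$ in the entries of $\mathbf u$ gives $\mathbf M_1$ and $\mathbf M_2$, and (1) follows from Lemma 2.

Now let $p\in\{1,\infty\}$. We start from Lemma 2 for the exponent $4$. There $\Phi$ is an affine form plus a positive combination of squares and fourth powers of affine forms.

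Squaring can be approximated by a small linear program [3]. We use the tent map series of [24]. For $t\in[0,1]$, let
$$S_m(t)=\min\Big\{t-\sum_{j=1}^m4^{-j}\xi_j:\ \xi_0=t,\ \ 0\le\xi_j\le2\min(\xi_{j-1},1-\xi_{j-1})\Big\}.$$
With $u(\xi)=\xi(1-\xi)$, every feasible point satisfies $4u(\xi_{j-1})\ge\xi_j+u(\xi_j)$, with equality when $\xi_j$ is maximal. Hence
$$t^2\le S_m(t)\le t^2+4^{-m-1}.$$

Scale the absolute values of the affine forms into $[0,1]$ on the box, and apply this approximation once for a square and twice for a fourth power. We obtain a feasible linear program of polynomial size with moderate bounds on all variables,
$$\hat V(x)=\min\{\ell_0(x,\mathbf y):\ \ell_i(x,\mathbf y)\le0\text{ for all }i\ge1\},$$
whose value is within $\mu/20$ of $\min_{\mathbf y}\Phi$ for $|x|\le1$.

The dual feasible region does not depend on $x$. Let $K$ be a moderate bound on the $l^1$ norms of its vertices. Then
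$$\ell_0+K\max(0,\ell_1,\ell_2,\dots)\ge\hat V(x)\qquad\text{for all }\mathbf y.$$
Take the vector with entries

- $1+\gamma\ell_0$ and all $1+\gamma(\ell_0+K\ell_i)$, if $p=\infty$;
- $1+\gamma(\ell_0+K\sum_{i\ge1}\ell_i)$ and all $\gamma K\ell_i$, if $p=1$.

In both cases its norm is at least $1+\gamma\hat V(x)$. For $\gamma$ sufficiently small, equality holds at an optimal point of the linear program. Append $\theta$ and $\theta x$, and homogenize as before. □

### 8.3 Proof of Lemma 3

Let $c=0$ for the imaginary axis and $c=1$ for the unit circle. Put $e=\deg F$ and $m=(e+1)r$. Choose first $\theta$ and then $\kappa$ sufficiently small, and define
$$\begin{aligned}
f(z)&=(z-c+1)^m\,\kappa^eF\Big(\frac{z-c}{\kappa}\Big),\\
\delta_{\mathbf v}(z)&=(z-c+1)^m\,\kappa^eG_{\mathbf v}\Big(\frac{z-c}{\kappa}\Big)+\theta\,(z-c)^e\sum_{i=0}^{r-1}v_iz^{(e+1)i}.
\end{aligned}$$
The polynomial $f$ is monic of degree $m+e$. The $\delta_{\mathbf v}$, $\mathbf v\in X$, form a rationally defined space of polynomials of lower degree. We write it as $\ker\mathbf A$.

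**Norms.** Put $\rho^*=\theta\|(z-c)^e\|_p$. The terms in the second summand of $\delta_{\mathbf v}$ have disjoint supports, so that summand has norm exactly $\rho^*\|\mathbf v\|_p$. The first summand has norm $O(\kappa)\|\mathbf v\|_p$, because $\deg G_{\mathbf v}<e$. Hence $\|\delta_{\mathbf v}\|_p$ is within a factor $1\pm\beta'/4$ of $\rho^*\|\mathbf v\|_p$.

**Roots.** Let $\|\mathbf v\|_p\le2$. The coefficients of $f+\delta_{\mathbf v}$ differ by $O(\theta)$ from those of $(z-c+1)^m(z-c)^e$. By Rouché's theorem, $m$ roots lie within $\frac12$ of $c-1$, and so in the stability domain.

Next substitute $z=c+\kappa w$. On a disc of moderate radius that contains the unit discs around the roots of $F_{\mathbf v}$,
$$\kappa^{-e}(f+\delta_{\mathbf v})(c+\kappa w)=F_{\mathbf v}(w)+O(\theta).$$
Let $\Omega$ be the union of the discs of radius $\beta'/(4e)$ around the roots of $F_{\mathbf v}$. On its boundary $|F_{\mathbf v}|\ge(\beta'/(4e))^e$, and its components have diameter at most $\beta'/2$. By Rouché's theorem, the other $e$ roots of $f+\delta_{\mathbf v}$ have the form $c+\kappa w$, where the numbers $w$ match the roots of $F_{\mathbf v}$ within $\beta'/2$.

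Such a root is in the stability domain if $\Re w\le-\beta'/2$, and outside it if $\Re w\ge\beta'/2$. For the unit circle this follows from
$$|1+\kappa w|^2=1+2\kappa\Re w+\kappa^2|w|^2 .$$

Taking $\mathbf v=0$ shows that $f$ is stable. In a yes-instance,
$$\rho_p\le(1+\beta'/4)(1-\beta')\rho^*\le(1-\beta'/2)\rho^* .$$
In a no-instance, $f+\delta_{\mathbf v}$ can be unstable only if $\|\mathbf v\|_p>1+\beta'$. Therefore
$$\rho_p\ge(1-\beta'/4)(1+\beta')\rho^*\ge(1+\beta'/2)\rho^* .\qquad\square$$
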